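# A Short Proof of the Monotonic Correspondence for Induction of the Effects of Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Otero showed that, on consistent narratives that are complete on the target fluent, learning action laws under a nonmonotonic inertia axiom has the same solutions as a monotonic learning problem whose positive examples are the observed changes. We prove this by substituting the observed values into the Boolean recurrence that describes inertia. The same substitution handles incomplete narratives. For these, the published extension of the theorem can fail when the first observation of the target is positive and comes after the initial situation. We prove the extension as published in every other case, and for all consistent narratives after adding at most one example per narrative.

## 1 Preliminaries

To induce the effects of actions is to find laws that account for the recorded behavior of a dynamic system. In Inductive Logic Programming, an induction problem $(B,E^+,E^-)$ consists of a background program, positive examples and negative examples. A set of clauses $H$ *solves* it if $B\cup H$ entails every member of $E^+$, entails no member of $E^-$, and does not entail $\bot$. The definitions in this section and the next are those of Otero [1].

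**Definition 1** (*Narrative*) A narrative over the situations $0,\dots,n$ is a pair $(F,A)$. Here $F$ is a set of fluent literals $f(i)$ and $\neg f(i)$ with $0\le i\le n$, and $A$ is a set of action atoms $a(i)$ with $1\le i\le n$. The narrative is *consistent* if $F$ contains no complementary pair. It is *complete on $f$* if $F$ contains $f(i)$ or $\neg f(i)$ for each $0\le i\le n$.

Fix a target literal $e$, either $f$ or $\neg f$, and write $\bar e$ for its complement. Put

$$E^+=\{e(i)\mid i\ge1,\ e(i)\in F\},\qquad E^-=\{e(i)\mid i\ge 1,\ \bar e(i)\in F\},$$

$$B=X\cup(F\setminus E^+)\cup A,$$

where $X$ consists of the facts $\mathit{prev}(i,i-1)$ for $i\ge1$.

**Definition 2** (*Hypotheses*) A hypothesis is a set $H$ of action laws

$$e(S)\leftarrow a(S),\ \mathit{prev}(S,PS),\ \mathrm{PRECOND}(PS),$$

where $\mathrm{PRECOND}(PS)$ is a possibly empty conjunction of fluent literals other than $e(PS)$. Thus frame axioms are excluded. A law *fires at $i$* if its body, with $S=i$ and $PS=i-1$, is contained in $B$.

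**Definition 3** (*Induction with Inertia*) Induction with inertia is the problem $(B\cup I,E^+,E^-)$, where $I$ is the axiom

$$e(S)\leftarrow \mathit{prev}(S,PS),\ e(PS),\ \mathit{not}\ \bar e(S).$$

As in [1], $\neg f$ is a predicate of its own, and constraints forbid complementary pairs. We read *not* under the stable model semantics [3]. The *reduct* of a ground program by a set $M$ of atoms is obtained by deleting each clause that contains $\mathit{not}\ q$ with $q\in M$, and then erasing the remaining *not* literals. The set $M$ is *stable* if it is the least model of its reduct. A program entails whatever holds in all of its stable models that have no complementary pair. For programs without *not*, this is ordinary Horn entailment of ground atoms.

We need one elementary fact: an atom is in a least model exactly when it heads a clause whose body holds in that model. (An atom with no such clause could be removed.)

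## 2 Monotonic Method

Otero's method drops $I$ and keeps a positive example only if it records a change.

**Definition 4** (*Monotonic Induction*) Monotonic induction is the problem $(B,PE^+,E^-)$, where

$$PE^+=\{e(i)\mid e(i)\in F,\ \bar e(i-1)\in F\}.$$

For either problem, a solution on several narratives is a hypothesis that is a solution on each. It therefore suffices to compare the problems on one narrative.

## 3 Correspondence

Fix a consistent narrative and a hypothesis $H$. Writing $[\,\cdot\,]\in\{0,1\}$ for truth values, let

$$v_i=[\,e(i)\in F\,],\qquad d_i=[\,\text{some law of $H$ fires at $i$}\,].$$

**Lemma 1.** (*Models*) *Each of $B\cup H$ and $B\cup I\cup H$ has exactly one stable model. For $1\le i\le n$, the truth value of $e(i)$ is $d_i$ in the first and $t_i$ in the second, where*

$$t_0=v_0,\qquad t_i=d_i\vee\big(t_{i-1}\wedge[\,\bar e(i)\notin F\,]\big).\tag{1}$$

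*Neither model has a complementary pair unless it contains a negative example.*

*Proof.* The clauses of $H$ and $I$ can derive only atoms $e(i)$ with $i\ge1$, so the least model of any reduct agrees with $B$ on all other atoms. Since *not* is applied only to those other atoms, the least model of the reduct by $B$ is the unique stable model. The bodies of $H$ do not mention $e$, so they too are decided by $B$. The stated values now follow by listing the clauses with head $e(i)$. As $F$ is consistent, a complementary pair must consist of a derived $e(i)$ and a fact $\bar e(i)\in F$, and then $e(i)\in E^-$. ■

So in both problems, $H$ is a solution exactly when the model contains all the positive examples and no negative one.

**Proposition 1.** (*Correspondence*; Proposition 2 of [1]) *On narratives that are consistent and complete on the target fluent, a hypothesis solves induction with inertia if and only if it solves monotonic induction.*

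*Proof.* Here $[\,\bar e(i)\notin F\,]=v_i$, so $t$ is the unique sequence $x$ satisfying

$$x_0=v_0,\qquad x_i=d_i\vee(x_{i-1}\wedge v_i).\tag{2}$$

Hence $t=v$ exactly when $v$ itself satisfies (2). With $i$ ranging over $1,\dots,n$,

$$
\begin{aligned}
H\text{ solves induction with inertia}
&\iff t_i=v_i\ \text{ for all }i\\
&\iff v_i=d_i\vee(v_{i-1}\wedge v_i)\ \text{ for all }i\\
&\iff (v_i\wedge\neg v_{i-1})\le d_i\le v_i\ \text{ for all }i.
\end{aligned}\tag{3}
$$

In the last step, both conditions say $d_i=0$ when $v_i=0$, and both say $d_i\vee v_{i-1}=1$ when $v_i=1$. The lower bounds on $d$ state that the model of $B\cup H$ contains $PE^+$. The upper bounds state that it avoids $E^-$. Together they say that $H$ solves monotonic induction. ■

The efficiency consequence drawn in [1] also has a direct proof.

**Corollary 1.** *Given finitely many finite narratives, consistent and complete on the target fluent, one can find a solution to induction with inertia, or determine that none exists, in polynomial time.*

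*Proof.* For each narrative, each $e(i)\in PE^+$ and each $a(i)\in A$, form the law $C_{a,i}$ with action $a$ whose precondition lists all the literals that $F$ records at $i-1$. It fires at $i$, and it is not a frame axiom because $\bar e(i-1)\in F$. Let $H^*$ consist of those laws $C_{a,i}$ that fire at no negative example of any narrative.

Suppose $H$ is a monotonic solution and $e(i)\in PE^+$. Some $C\in H$, say with action $a$, fires at $i$. Its body is contained in that of $C_{a,i}$, so $C_{a,i}$ fires only where $C$ does and hence belongs to $H^*$. Thus $H^*$ is a monotonic solution whenever one exists. Building and testing $H^*$ takes polynomial time, and Proposition 1 transfers the answer. ■

## 4 Example

In the Yale Shooting narrative of [1], the actions at situations $1,\dots,5$ are *shoot, load, wait, shoot, wait*. The gun is loaded from situation 2 on, and the target $\mathit{dead}$ has values

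$$(v_0,\dots,v_5)=(0,0,0,0,1,1).$$

The bounds in (3) force $d_1=d_2=d_3=0$ and $d_4=1$, and leave $d_5$ free. The law

$$\mathit{dead}(S)\leftarrow \mathit{shoot}(S),\ \mathit{prev}(S,PS),\ \mathit{loaded}(PS)$$

fires only at 4, so it solves both problems.

## 5 Extended Monotonic Method

Now let the narrative be consistent but possibly incomplete. Call $i$ *observed* if $e(i)\in F$ or $\bar e(i)\in F$. Let

$$0=q_0<q_1<\dots<q_m$$

list situation 0 together with the observed situations.

A *missing segment* is a maximal nonempty interval of unobserved situations in $\{1,\dots,n\}$. The extended method of [1] gives each segment a fresh constant. Let the *name* $\nu(i)$ be that constant if $i$ lies in the segment, or if $i$ immediately follows the segment and $e(i)\in F$. Otherwise let $\nu(i)=i$. (The naming of the closing positive situation follows the worked example in [1, Section 5].)

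Obtain $B'$ from $B$ by replacing each action fact $a(i)$ with $a(\nu(i),i)$. Obtain $H'$ from $H$ by rewriting each law as

$$e(ES)\leftarrow a(ES,S),\ \mathit{prev}(S,PS),\ \mathrm{PRECOND}(PS).$$

**Definition 5** (*Examples on Change, Missing Instances*) With $k$ ranging over $1,\dots,m$, put

$$
\begin{aligned}
PE'^+&=\{e(\nu(q_k))\mid e(q_k)\in F,\ \bar e(q_{k-1})\in F\},\\
PE^*&=\{e(\nu(q_k))\mid e(q_k)\in F,\ e(q_{k-1})\notin F\}.
\end{aligned}
$$

The first set is the one used in [1]. The two are equal unless situation 0 is unobserved and $e(q_1)\in F$. In that case $PE^*$ has the single extra member $e(\nu(q_1))$.

Proposition 3 of [1] asserts the correspondence with $PE'^+$ for all consistent narratives. In that generality it is false. Take

$$F=\{e(1),\ \bar e(2)\},\qquad A=\{a(1),\ a(2)\}.$$

Then $PE'^+=\emptyset$, so the empty hypothesis solves $(B',PE'^+,E^-)$. Yet induction with inertia has no solution. Since $t_0=0$, deriving $e(1)$ requires a law that fires at 1. Nothing is recorded at situation 0, so that law has an empty precondition. It then also derives the negative example $e(2)$.

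The extra member of $PE^*$ is the only repair needed.

**Proposition 2.** (*Correspondence Extended*) *On consistent narratives, a hypothesis $H$ solves induction with inertia if and only if $H'$ solves $(B',PE^*,E^-)$. In particular, the same holds with $PE'^+$, provided that no narrative has an $e(i)$ with $i>0$ as its first observation of the target fluent.*

*Proof.* The least model of $B'\cup H'$ is $B'\cup\{e(\nu(i))\mid d_i=1\}$. Since $\bar e$ holds of no fresh constant, this model again has a complementary pair only if it contains a negative example. For $k\ge1$ let $D_k$ be the truth value of $e(\nu(q_k))$ in it. For $k\ge0$ put $V_k=v_{q_k}$ and $T_k=t_{q_k}$.

Let $k\ge 1$. If $V_k=0$, then $\bar e(q_k)\in F$ and no other situation is named $\nu(q_k)$, so (1) gives $T_k=D_k$. If $V_k=1$, the situations named $\nu(q_k)$ are $q_{k-1}+1,\dots,q_k$. None of them carries $\bar e$, so iterating (1) gives $T_k=D_k\vee T_{k-1}$. Therefore

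$$T_0=V_0,\qquad T_k=D_k\vee(T_{k-1}\wedge V_k).$$

This is recurrence (2). As in (3), $H$ solves induction with inertia exactly when $T=V$, that is, when

$$(V_k\wedge\neg V_{k-1})\le D_k\le V_k\qquad(1\le k\le m).$$

These bounds state that the model of $B'\cup H'$ contains $PE^*$ and avoids $E^-$. ■

The rewriting $H\mapsto H'$ is a bijection, whose inverse discards the segment argument. This gives the following.

**Corollary 2.** *With $PE^*$ as its positive examples, the extended monotonic method is sound and complete for induction with inertia on all consistent narratives.* ■

## 6 Related Work and Discussion

The correspondence theorem, the examples on change and the naming of missing segments are due to Otero [1], whose proof is the only earlier one known to us. It takes the two implications separately and refutes three kinds of failure in each. One of these six cases splits further and requires tracing a persistent example backward through the narrative. The extension then reopens both implications. Here the six cases are replaced by the substitution (3), and the extension is the same substitution at the observed situations. A sequel [2] concerns indirect effects, which we do not treat; we did not have access to its text.

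The ingredients are classical. Equation (1) is Clark's completion [4] of the clauses for $e$ and has the form of Reiter's successor state axiom [5]. The same form of inertia is used in learning Event Calculus programs [6]. The lower bound in (3), which asks that every change have a cause, is a form of explanation closure [7].

Checking a proposed model against local equations is an elementary instance of the unique fixpoint property of acyclic programs, due to Apt and Bezem [8]. Feeding observed values into a recurrence in place of computed ones is familiar as teacher forcing [9]. The laws $C_{a,i}$ in Corollary 1 are most specific clauses, as in [10]. None of these results is assumed in the proofs above. Our contribution is the reduction of Otero's correspondence to one substitution, together with the correction it reveals for an unobserved initial value.
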